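# Markets Can Learn What No Trader Believes

Claude

*Autonomous unpublished manuscript*

## Abstract

Can equilibrium prices find the true probability when every trader is wrong and nobody revises his opinion? I study complete markets with forward-looking Epstein–Zin traders who hold finitely many fixed beliefs. The answer depends on the gap ψ − 1/γ between the elasticity of intertemporal substitution and risk tolerance. If every belief has holders whose gaps come arbitrarily close to one, then on every sequence prices are asymptotically as accurate as the best geometric average of the beliefs, and they never trail Bayes' rule by more than a constant. If the gaps are bounded away from one, as with time-separable utility, prices can lock on a wrong belief forever. With unit elasticity and Pareto-tailed risk aversion, prices converge almost surely to any true distribution that is a geometric average of the beliefs. This includes distributions outside the convex hull of the beliefs. When no trader is right, the cumulative error is asymptotic to an explicit constant times √(T ln T).

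Keywords: Market Selection, Misspecification, Recursive Utility, Wisdom of the Crowd.

JEL Classification: C53, D53, D83, G14

## 1 Introduction

The market selection argument explains why prices become accurate when some trader is accurate (Sandroni, 2000; Blume and Easley, 2006). The common belief in the wisdom of markets is stronger. It holds that prices can be right even though every participant is wrong.

Massari (2021) obtains a weak form of this claim. He reads normalized Arrow prices as a forecasting rule and shows that, with CRRA traders more risk averse than log, the rule is *super-efficient*: it never loses more than a constant to Bayesian model averaging, and sometimes gains without bound. The gain, however, requires a tie between the best beliefs. With i.i.d. data, for every true distribution outside finitely many hyperplanes, prices settle on one wrong belief, just as Bayes' rule does. He also leaves open how risk aversion, which sets the learning rate of the rule, should be tuned to the data.

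I show that a competitive market can tune its own learning rate and reach the truth, and I identify the preferences for which it does. Traders have Epstein–Zin utility with risk aversion γ and elasticity of intertemporal substitution ψ, where 1/γ ≤ ψ ≤ 1. Massari's super-efficient economies are the case ψ = 1/γ. Call a normalized geometric average of the beliefs a *pool*.

- An equilibrium exists, and no equilibrium trails Bayes' rule by more than a constant (Theorem 1).
- Suppose the same range of preferences is present for each belief. Then prices learn every pool **if and only if sup(ψ − 1/γ) = 1**. In that case they also match the best pool on every individual sequence (Theorem 2).
- With ψ = 1 and Pareto-tailed risk aversion, prices converge almost surely. The exact rate and the limiting consumption shares come from one linear program (Theorem 3).

The closest results are those of Dindo and Massari (2020), whose traders mix their own beliefs with market prices, and those on myopic fractional Kelly bettors (Beygelzimer et al., 2012; Kets et al., 2014; Bottazzi and Giachini, 2019). In those models prices can beat every individual belief, but they keep fluctuating, and exact accuracy appears only as a limit across economies. Here it is reached over time, in one economy, with traders who solve their full intertemporal problem and never alter their beliefs. Borovička (2020) and Dindo (2019) show that recursive utility lets inaccurate traders survive through their saving. I use that channel to determine what prices converge to. Massari (2019) obtains accurate prices in large economies in which the truth lies in the support of the beliefs.

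Two ideas come from other work. Pools arise as prices in static markets with constant absolute risk aversion (Rubinstein, 1974; Pennock and Wellman, 1997). Mixing over learning rates, and reading a regret bound off a conserved potential, is the method of Chernov and Vovk (2010) and Koolen and van Erven (2015). In Section 4.4, aggregate consumption behaves like the potential of the latter authors' Squint algorithm.

Section 2 fixes notation and Section 3 describes the economy. Section 4 states the results, and Section 5 gives an example in which the market corrects an error shared by all its traders. Proofs are in the Appendix.

## 2 Environment

At each date $t\ge1$ a state $\sigma_t$ is drawn from a finite set $\mathcal S$. A history $\sigma^t=(\sigma_1,\dots,\sigma_t)$ is also called a node. Variables indexed by $t$ are functions of $\sigma^t$, and $f_{t+1}(s)$ is the value of $f$ at $(\sigma^t,s)$. A distribution $g$ on $\mathcal S$ is identified with the i.i.d. law it generates. I write $D(\cdot\|\cdot)$ for relative entropy and $|\cdot|$ for the $\ell^1$ norm.

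The beliefs are $\mathcal P=\{p^1,\dots,p^n\}$, where $n\ge2$ and the $p^i$ are distinct distributions with full support. The Bayesian average of $\mathcal P$ under a full-support prior is $p^{BMA}$.

### 2.1 Pools

For $w$ in the unit simplex of $\mathbb R^n$, the **pool** with weights $w$ is

$$g_w(s)=e^{-A(w)}\prod_i p^i(s)^{w_i},$$

where $A(w)\le0$ is the normalizing constant. Let $\mathcal G$ be the set of pools. For a generic choice of $n\ge|\mathcal S|$ beliefs it has nonempty interior. For every distribution $\pi$,

$$\sum_i w_i\ln p^i=\ln g_w+A(w),\qquad \sum_i w_iD(\pi\|p^i)=D(\pi\|g_w)-A(w).\tag{1}$$

Each distribution $P$ has a unique **best pool** $g^*$, which minimizes $D(P\|g)$ over $\mathcal G$. Uniqueness holds because log-sum-exp is strictly convex modulo constants.

## 3 Price probabilities with recursive utility

A trader has a belief $p^i$, risk tolerance $\eta=1/\gamma$ and elasticity $\psi$. The holders of $p^i$ form *group* $i$. Types are distributed according to a probability measure $\nu$, which may be finite, countable or continuous. Utility follows Epstein and Zin (1989):

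$$U_t=\Big[(1-\beta)c_t^{1-1/\psi}+\beta V_t^{1-1/\psi}\Big]^{\frac1{1-1/\psi}},\qquad V_t=\Big[\sum_sp^i(s)U_{t+1}(s)^{1-\gamma}\Big]^{\frac1{1-\gamma}},\tag{2}$$

with $U_t=c_t^{1-\beta}V_t^\beta$ when $\psi=1$. At each node a full set of one-period Arrow securities trades at prices $q_t(s)>0$. Wealth is nonnegative and obeys $W_t=c_t+\sum_sq_t(s)W_{t+1}(s)$.

### 3.1 Assumptions

The following hold throughout.

- **A1**: Every group has positive mass.
- **A2**: The discount factor $\beta\in(0,1)$ is common, and the endowment is one unit per unit of mass at every node.
- **A3**: For all traders, $0<\eta\le\psi\le1$ and $\eta\le\eta_{\max}$, for some $\eta_{\max}<1$.

The condition $\eta\le\psi$ is a weak preference for early resolution of uncertainty. Define

$$\kappa_i=\operatorname*{ess\,sup}_{\text{group }i}\ (\psi-1/\gamma)\in[0,1].$$

Time-separable CRRA economies have $\kappa_i=0$. At the other extreme, $\kappa_i=1$ means that group $i$ contains traders, of however little wealth, with arbitrarily high risk aversion and elasticity arbitrarily close to one.

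### 3.2 Equilibrium

**Definition 1.** An *equilibrium* consists of prices and plans such that:

1. Initial wealth equals the market value of the endowment.
2. Each plan solves the trader's Bellman equation, with value $U_t=(1-\beta)e^{x_t}W_t$ and with $x$ bounded across nodes.
3. At every node, $\int c_t\,d\nu=1$.

Values are linear in wealth by homotheticity, and boundedness of $x$ is the transversality condition.

**Definition 2.** Write $q_t(s)=\beta e^{-r_t}\pi_t(s)$ with $\sum_s\pi_t(s)=1$. The *price probability* is $\pi(\sigma^T)=\prod_{t<T}\pi_t(\sigma_{t+1})$.

This is the rule $p^{SNNL}$ of Massari (2021). The variable $r_t$ is the log interest rate in excess of the rate of time preference.

Let $\phi(y)=-\frac1{1-\psi}\ln\big(1-\beta+\beta e^{-(1-\psi)y}\big)$, with $\phi(y)=\beta y$ when $\psi=1$.

**Lemma 1.** *The Bellman equation is*

$$x_t=\phi(y_t),\qquad y_t=r_t-\frac1{1-\eta}\ln\sum_sp^i(s)^\eta\,\pi_t(s)^{1-\eta}e^{-(1-\eta)x_{t+1}(s)}.\tag{3}$$

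*The optimal plan satisfies $U_t=c_te^{\psi x_t}$ and*

$$\ln\frac{c_{t+1}(s)}{c_t}=\eta\Big(r_t+\ln\frac{p^i(s)}{\pi_t(s)}\Big)+(\psi-\eta)\big(y_t-x_{t+1}(s)\big).\tag{4}$$

When $\psi>\eta$, today's demand depends on prices at all future nodes. The results below do not require solving for those prices, and they hold in every equilibrium.

## 4 Asymptotic performance of price probabilities

### 4.1 The criterion

**Definition 3.** The price probability

- is **pool-efficient** if $\displaystyle\limsup_{T}\frac1T\max_{\sigma^T}\max_{g\in\mathcal G}\ln\frac{g(\sigma^T)}{\pi(\sigma^T)}\le0$;
- **learns** $P$ if $\frac1T\sum_{t<T}|\pi_t-P|\to0$, $P$-almost surely.

A pool-efficient rule gains on $p^{BMA}$ at a linear rate under every $P$ whose best pool is not in $\mathcal P$. These $P$ form a nonempty open set, so the advantage does not rest on ties.

### 4.2 Comparison with Bayes' rule

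**Theorem 1.** *An equilibrium exists. In every equilibrium:*

*i) $\ln\big(p^{BMA}(\sigma^T)/\pi(\sigma^T)\big)$ is bounded above, uniformly in $T$ and $\sigma$.*

*ii) For every $\varepsilon>1-\min_i\kappa_i$ there is a constant $C_{\varepsilon,\nu}$ such that, for all $T$ and $\sigma$,*

$$\max_{g\in\mathcal G}\ln\frac{g(\sigma^T)}{\pi(\sigma^T)}\le C\varepsilon T+C_{\varepsilon,\nu},$$

*where $C$ depends only on $\beta$, $\mathcal P$ and $\eta_{\max}$.*

Part ii) covers finite economies. With one trader per belief, the loss per period against the best pool is at most of order $\max(1-\psi+1/\gamma)$.

### 4.3 Which markets learn

**Theorem 2.** *In every equilibrium:*

*i) If $\kappa_i=1$ for all $i$, then $\pi$ is pool-efficient and learns every $P\in\mathcal G$.*

*ii) If $\kappa_j<1$ for all $j\ne i$, there is a neighborhood of $p^i$ such that, for every $P$ in it, $\sum_t|\pi_t-p^i|<\infty$ with positive $P$-probability.*

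*Consequently, if $\kappa_1=\dots=\kappa_n$, or if $n=2$, the following are equivalent: $\pi$ is pool-efficient; $\pi$ learns every pool; all $\kappa_i$ equal one.*

**Intuition.** Ignoring interest, the log consumption of a very risk-averse member of group $i$ is roughly

$$\eta\Big[\ln\frac{p^i(\sigma^T)}{\pi(\sigma^T)}+(\psi-\eta)\sum_{t<T}D(\pi_t\|p^i)\Big].$$

The first term is his betting record. The second reflects saving: a trader who thinks that prices are wrong perceives a high return on his wealth. Because consumption is bounded in the aggregate, the bracket cannot grow linearly for any group.

Now average the brackets with weights $w$. By (1), the result is

$$\ln\frac{g_w(\sigma^T)}{\pi(\sigma^T)}+(\psi-\eta)\sum_{t<T}D(\pi_t\|g_w)+(1-\psi+\eta)\,A(w)\,T.$$

The last term is negative, and it leaves room for prices to be worse than the pool. It disappears as $\psi-\eta\to1$. The wrong traders then discipline prices jointly, as a single trader who believed $g_w$ would.

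### 4.4 Convergence and its speed

- **A4**: All traders have $\psi=1$. For each $i$ there are $k_i,a_i>0$ such that $\nu(\text{group }i,\ \gamma\ge z)\sim k_iz^{-a_i}$ as $z\to\infty$.

**Theorem 3.** *Assume **A4**, and let the states be i.i.d. with distribution $P$ and best pool $g^*$. In every equilibrium the following hold $P$-almost surely.*

*i) If $P\in\mathcal G$, then $\pi_t\to P$. If $g^*\notin\mathcal P$, then $\pi_t\to g^*$.*

*ii) Let $P\in\mathcal G\setminus\mathcal P$. Put $v_i=\operatorname{Var}_P\ln(p^i/P)$ and*

$$\Lambda=\min\Big\{\sum_iw_i\sqrt{a_iv_i}\ :\ g_w=P\Big\}.$$

*Then*

$$\ln\frac{P(\sigma^T)}{\pi(\sigma^T)}\ \sim\ \sum_{t<T}D(P\|\pi_t)\ \sim\ \frac\Lambda2\sqrt{T\ln T}.$$

*iii) If the program in ii) has a unique solution $u$, the consumption shares of the groups converge to a vector proportional to $\big(u_i\sqrt{v_i/a_i}\big)_i$.*

By (1), the constraint $g_w=P$ is linear in $w$. Part ii) says that the root mean square pricing error over the first $T$ dates is of exact order $(\ln T/T)^{1/4}$. The discount factor does not enter the constant.

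**Intuition.** Prices stay close to the pool whose weights are the groups' shares of aggregate risk tolerance. Settling the bets moves these weights in the direction of higher likelihood, with a step proportional to the risk tolerance of those who hold the wealth. Bold traders lose to volatility, and very timid ones gain too slowly. At date $T$ the consumption of a surviving group therefore concentrates on $\gamma\sim\sqrt{v_iT/(a_i\ln T)}$. Selection thus supplies the shrinking step that a stochastic approximation needs in order to converge.

## 5 Prices can correct a unanimous error

Massari (2021) observes that price probabilities can leave the convex hull of the beliefs. They can do so permanently, and be right.

**Example.** Take the beliefs of his Example 3, $p^1=(.2,.6,.2)$ and $p^2=(.2,.2,.6)$. For each belief and each $\gamma=2,3,\dots$, let there be a trader with $\psi=1$ and mass $1/(2\gamma(\gamma-1))$. Then **A4** holds with $a_1=a_2=1$. Let the truth be

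$$P=\frac{(1,\sqrt3,\sqrt3)}{1+2\sqrt3}\approx(.224,.388,.388),$$

which is the pool with equal weights.

Every trader is sure, forever, that the first state has probability $.2$. Any rule that forecasts within the convex hull of $\mathcal P$ repeats this error, and so loses linearly against $P$. This includes Bayes' rule with a prior on the whole convex hull. By Theorem 3, the normalized price of the first state converges to its true probability, about $.224$. Since $v_1=v_2\approx.234$, the market's cumulative loss is asymptotically about $.242\sqrt{T\ln T}$.

## 6 Conclusion

With time-separable CRRA utility and finitely many traders, selection generically picks one of the beliefs on offer. When ψ − 1/γ can approach one, it searches the whole family of pools that those beliefs span, while keeping the Bayesian guarantee. Accurate prices then require neither an accurate trader nor a trader who learns.

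### 6.1 Limitations and future developments

Theorem 1 and pool-efficiency allow arbitrary data, but the comparison with pools uses i.i.d. beliefs. I do not treat aggregate risk or $\psi>1$. With three or more groups, Theorem 2 does not settle every case in which only some $\kappa_i$ equal one. Convergence date by date to a truth that nobody holds is proved only under **A4**. Outside **A4**, it is proved in time average.

## A Appendix

Let $K=\max_{i,s}\ln(1/p^i(s))$, so that $D(\cdot\|p^i)\le K$. The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $\beta,\mathcal P,\eta_{\max}$ and on any subscripts.

Let $d\mu_t=c_t\,d\nu$, which is a probability measure in equilibrium. Put

$$\tau^i_t=\int_{\text{group }i}\eta\,d\mu_t,\qquad\tau_t=\sum_i\tau^i_t.$$

For a bounded process $f$, let $\langle f\rangle_t=(1-\beta)\sum_{m\ge0}\beta^mE^\pi_tf_{t+m}$. Define

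$$H_t(g)=\langle D(\pi\|g)\rangle_t,\qquad H^i_t=H_t(p^i),\qquad I_t=\frac{\langle r\rangle_t}{1-\beta},\qquad R^i_T=\ln\frac{p^i(\sigma^T)}{\pi(\sigma^T)}+\sum_{t<T}H^i_t.$$

By (1), for every $w$,

$$\sum_iw_iR^i_T=\ln\frac{g_w(\sigma^T)}{\pi(\sigma^T)}+\sum_{t<T}H_t(g_w).\tag{5}$$

### Proof of Lemma 1

Continuation utility $U'(s)$ costs $q_t(s)e^{-x_{t+1}(s)}U'(s)/(1-\beta)$. The trader faces two nested CES cost minimizations. The cheapest way to obtain a certainty equivalent $V$ is

$$U'(s)=V\big(p^i(s)/\pi_t(s)\big)^\eta e^{\eta(x_{t+1}(s)-y_t+r_t)},$$

at cost $\beta e^{-y_t}V/(1-\beta)$. The cheapest way to obtain utility $U$ is then $c=Ue^{-\psi x_t}$ and $V=Ue^{\psi(y_t-x_t)}$, at cost $e^{-x_t}U/(1-\beta)$, where $x_t=\phi(y_t)$. Substituting into $c_{t+1}=U'e^{-\psi x_{t+1}}$ gives (4). ∎

Since these costs are minimal, any $(c,U')$ that yields $U$ in (2) satisfies

$$e^{-x_t}U\le(1-\beta)c+\sum_sq_t(s)e^{-x_{t+1}(s)}U'(s).\tag{6}$$

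**Lemma 2.** *Fix prices and a bounded solution of (3). Let $N_t=E^\pi_t[c_{t+1}/c_t]$, $K'=\ln\frac1{1-\beta}$ and $\bar r=2K+2K'+1$.*

*a) $N_t\le e^{\psi r_t}$, with equality if $\psi=1$.*

*b) If $r\ge0$ at all nodes, then $x,y\ge0$, and $N_t>1$ whenever $r_t\ge\bar r$.*

*Hence $0\le r_t\le\bar r$ in every equilibrium.*

*Proof.* Put $z=y_t-r_t$ and $m(s)=p^i(s)^\eta\pi_t(s)^{1-\eta}$. Then

$$\sum_sm\le1,\qquad\sum_sm\,e^{(1-\eta)(z-x_{t+1})}=1,\qquad N_t=e^{\psi r_t}\sum_sm\,e^{(\psi-\eta)(z-x_{t+1})}.$$

Since $0\le\psi-\eta\le1-\eta$, Hölder's inequality gives a).

For b), we have $z\ge\inf x$, so $\inf x\ge\phi(\inf x)$. As $\phi(y)>y$ for $y<0$, it follows that $x,z,y\ge0$. Also $(1-\psi)x\le K'$ by the form of $\phi$, and $z\le\frac\eta{1-\eta}K+\max_sx_{t+1}(s)$ by Jensen's inequality. If $\psi\ge\frac12$, then

$$\ln N_t\ge\psi r_t-(1-\psi)z\ge r_t/2-K-K'.$$

If $\psi<\frac12$, then $x\le2K'$, and Jensen's inequality applied to (4) gives $\ln N_t\ge\psi(r_t-K-2K')$.

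The last claim follows because market clearing implies $\int N_t\,d\mu_t=1$. ∎

On $[0,\infty)$ we have $0\le\phi'\le\beta$ and $\phi(y)=\beta y+O(y^2)$. So whenever $0\le r\le\bar r$, equation (3) defines a monotone $\beta$-contraction on bounded nonnegative processes $y$. It has a unique bounded solution, and $0\le x\le\beta y\le C$.

This also verifies optimality among all affordable plans, when utility is the upper limit of the truncations $U_T=c_T$. An affordable plan has $c_T\le W_T$, so its truncated value is bounded by the iterates of (3) from $x_T=K'$, and these converge to $x$. The plan of Lemma 1 has $e^{-C}U_T\le c_T\le U_T$ and $V_t\ge c_t$. Along its truncations the elasticity of $U_t$ in $V_t$ is therefore bounded away from one, and the terminal error vanishes.

**Lemma 3.** *If $0\le r\le\bar r$, then for a trader in group $i$:*

*a) $\eta H^i_t-C\eta^2\le(1-\beta)y_t\le(1-\beta)I_t+\frac\eta{1-\eta}H^i_t$;*

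*b) $I_t\le Cx_t$.*

*In equilibrium, for every full-support distribution $g$ and at every node:*

*c) $\displaystyle\int\psi x_t\,d\mu_t\le\frac\beta{1-\beta}\int\frac\eta{1-\eta}D(g\|p^i)\,d\mu_t$.*

*Proof.* a) Jensen's inequality gives $y_t\le r_t+\frac\eta{1-\eta}D(\pi_t\|p^i)+\beta E^\pi_ty_{t+1}$. Iterating gives the upper bound.

For the lower bound, let $f=\eta H^i/(1-\beta)$, so that $f_t=\eta D(\pi_t\|p^i)+\beta E^\pi_tf_{t+1}$. Let $X=\eta\ln(p^i/\pi_t)-(1-\eta)\phi(f_{t+1})$. Then $E^\pi_te^X\le1$, and

$$E^\pi_t[e^X-1-X]\le E^\pi_t\big[X^2e^{X^+}\big]\le C\eta^2\sum_s\pi_t(s)^{1-\eta_{\max}}\big(1+\ln^2\pi_t(s)\big)\le C\eta^2.$$

The contraction therefore maps $f$ to a process that is at least

$$-\ln E^\pi_te^X\ge-E^\pi_tX-C\eta^2\ge f_t-C\eta^2.$$

Hence $\sup(f-y)^+\le C\eta^2+\beta\sup(f-y)^+$, which gives the lower bound.

b) Let $Y_m=r_t+\dots+r_{t+m-1}$. Use (6) with $c=U'=U=1$ and iterate:

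$$x_t\ge1-e^{-x_t}\ge(1-\beta)E^\pi_t\sum_m\beta^m(1-e^{-Y_m}).$$

On every path, $\sum_m\beta^mY_m\le C\sum_m\beta^m(1-e^{-Y_m})$. Indeed, the terms with $Y_m\le1$ compare one by one. If $M$ is the first index with $Y_M>1$, the remaining terms on the left sum to at most $C\beta^M$, because $r\le\bar r$. Finally, $E^\pi_t\sum_m\beta^mY_m=\beta I_t/(1-\beta)$.

c) Let $x^g$ solve (3) at the fictitious constant prices $r=0$, $\pi=g$. Apply (6), at those prices, to the equilibrium plans, and integrate. The bounded process $\Phi_t=\int e^{-x^g}U_t\,d\nu$ then satisfies

$$\Phi_t\le1-\beta+\beta\sum_sg(s)\Phi_{t+1}(s).$$

So $\Phi_t\le1$, that is, $\int e^{\psi x_t-x^g}d\mu_t\le1$. By Jensen's inequality, $\int\psi x_t\,d\mu_t\le\int x^g\,d\mu_t$. Now bound $x^g$ by a). ∎

Summing (4) gives

$$\ln\frac{c_T}{c_{t_0}}=\sum_{t=t_0}^{T-1}\Big[\eta\ln\frac{p^i(\sigma_{t+1})}{\pi_t(\sigma_{t+1})}+\theta_t\Big]+O(1),\qquad\theta_t:=\eta r_t+(\psi-\eta)(y_t-x_t).\tag{7}$$

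Here $\eta r_t\le\theta_t\le C$. All traders have the same initial wealth, so $c_0\propto e^{(1-\psi)x_0}$ and $\ln c_0=O(1)$. Also, by (4),

$$C^{-1}\pi_t(s)^{-\eta}\le c_{t+1}(s)/c_t\le C\pi_t(s)^{-\eta}.\tag{8}$$

### Proof of Theorem 1

*Existence.* Consider the price systems with $r_t\in[0,\bar r]$ and $\pi_t(s)\ge\delta_t$ at all nodes, for floors $\delta_t\in(0,1/|\mathcal S|)$ chosen below. They form a convex set that is compact in the product topology.

For each such system, solve (3), set $c_0\propto e^{(1-\psi)x_0}$ with $\int c_0\,d\nu=1$, and define $c_t$ by (4). Put

$$Z_t(s)=\int c_{t+1}(s)\,d\nu\Big/\int c_t\,d\nu.$$

The solution of (3) is a uniform limit of finite-horizon iterates, so it is measurable in the type and continuous in prices. By dominated convergence, $Z_t$ is continuous in prices.

Fix $\eta_0>0$ with $\nu(\eta\ge\eta_0)>0$. By (8), $Z_t(s)$ is at least $\pi_t(s)^{-\eta_0}$ times a positive number that depends on the floors only through $\delta_0,\dots,\delta_{t-1}$. We can thus choose the floors recursively so that $\pi_t(s)=\delta_t$ implies $Z_t(s)>1$.

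Map each price system to the set of systems $(\tilde r,\tilde\pi)$ that, at every node, maximize

$$\sum_s\tilde\pi_t(s)Z_t(s)+\tilde r_t\Big(1-\sum_s\pi_t(s)Z_t(s)\Big).$$

This correspondence has a closed graph and nonempty convex values, on a compact convex subset of a locally convex space. It therefore has a fixed point (Glicksberg, 1952).

At a fixed point, $\sum_s\pi_tZ_t>1$ would force $r_t=0$, and $\sum_s\pi_tZ_t<1$ would force $r_t=\bar r$. Both contradict Lemma 2, because $\sum_s\pi_tZ_t$ is an average of the traders' $N_t$. So $\sum_s\pi_tZ_t=1$. If $Z_t$ were not constant, a state with $Z_t(s)<1$ would have price $\delta_t$, which is impossible. Hence $Z_t\equiv1$ and goods markets clear.

Aggregate wealth is bounded and satisfies $\bar W_t=1+\sum_sq_t(s)\bar W_{t+1}(s)$, with $\sum_sq_t(s)\le\beta$. It therefore equals the value of the endowment. Initial wealth is the same for all traders by the choice of $c_0$, so each has the required initial wealth.

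*The bounds.* Take any equilibrium. Let $\mathcal B$ be a subset of group $i$, of positive mass, on which $\eta\ge\eta_0>0$. At any node some member of $\mathcal B$ has $c_T\le1/\nu(\mathcal B)$. Applying (7) to him gives

$$\ln\frac{p^i(\sigma^T)}{\pi(\sigma^T)}+\sum_{t<T}r_t\le\frac{C-\ln\nu(\mathcal B)}{\eta_0}.\tag{9}$$

Since $p^{BMA}(\sigma^T)\le\max_ip^i(\sigma^T)$, this proves i).

Suppose also that $\psi-\eta\ge1-\varepsilon$ on $\mathcal B$, so that $\eta\le\varepsilon$. By Lemma 3a),

$$\theta_t\ge(\psi-\eta)(1-\beta)y_t\ge\eta(H^i_t-C\varepsilon).$$

The same argument now gives

$$R^i_T\le C\varepsilon T+\frac{C-\ln\nu(\mathcal B)}{\eta_0}.\tag{10}$$

If $\varepsilon>1-\min_i\kappa_i$, every group contains such a set. Part ii) follows from (5), because $H_t\ge0$. ∎

### Proof of Theorem 2

**Part i).** Let $\varepsilon\to0$ in (10). By (5),

$$\ln\frac{g(\sigma^T)}{\pi(\sigma^T)}+\sum_{t<T}H_t(g)\le o(T),$$

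uniformly in $\sigma$ and $g\in\mathcal G$. This gives pool-efficiency.

Under $P\in\mathcal G$, the ratio $\pi(\sigma^T)/P(\sigma^T)$ is a nonnegative martingale, so it is almost surely bounded. Hence $\sum_{t<T}H_t(P)=o(T)$. Since $H_t(P)\ge(1-\beta)D(\pi_t\|P)$, Pinsker's inequality shows that $\pi$ learns $P$.

**Part ii).** Take $i=1$. Let $O$ be the set of traders outside group 1. Put $\tau^O_t=\tau_t-\tau^1_t$, $\kappa=\max_{j\ne1}\kappa_j<1$ and $D_j=D(p^1\|p^j)$. Given $\varepsilon$ and $M$, call a node *calm* if $r+|\pi-p^1|\le\varepsilon$ at that node and at all its descendants up to depth $M$.

*Step 1. There are $d,\varepsilon>0$ and $M$ such that, at calm nodes, almost every member of each group $j\ne1$ has*

$$\theta_t\le I_t+\eta(D_j-3d).\tag{11}$$

The function $y-\phi(y)$ is increasing and 1-Lipschitz, and equals $(1-\beta)y+O(y^2)$. Lemma 3a) and $r_t\le I_t$ therefore give

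$$\theta_t\le I_t+\kappa\eta H^j_t+C\eta^2.$$

At calm nodes $H^j_t\to D_j$ uniformly as $\varepsilon\to0$ and $M\to\infty$. This proves (11) for $\eta$ below some fixed $\eta_*>0$.

For $\eta\ge\eta_*$, use the contraction property. As $\varepsilon\to0$ and $M\to\infty$, the value of $\theta_t$ at calm nodes tends, uniformly in the type, to its value at the constant prices $r=0$, $\pi=p^1$. That value is

$$\frac{\psi-\eta}{1-\eta}\,h(\eta)\le h(\eta),\qquad h(\eta):=-\ln\sum_sp^j(s)^\eta p^1(s)^{1-\eta}.$$

The function $h$ is strictly concave, with $h(0)=0$ and $h'(0)=D_j$. So $h(\eta)/\eta\le h(\eta_*)/\eta_*<D_j$, and (11) follows for small $d$.

*Step 2. Fix $b>0$. At any node with $\tau^1_t\ge b$,*

$$I_t+\max_s\Big|\ln\frac{\pi_t(s)}{p^1(s)}\Big|\le C_b\,\tau^O_t,\tag{12}$$

*and the node is calm if $\tau^O_t$ is below a positive threshold that does not depend on the node.*

Lemma 3c) with $g=p^1$ gives $\int\psi x_t\,d\mu_t\le C\tau^O_t$ at every node. Since $\int\psi\,d\mu_t\ge b$, Lemma 3b) bounds $I_t$ as claimed.

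Market clearing and Jensen's inequality give $\int\ln(c_{t+1}(s)/c_t)\,d\mu_t\le0$. With (8), this implies $\pi_t(s)\ge1/C_b$. Hence $1/C\le c_{t+1}/c_t\le C_b$, and so $\tau^O_{t+1}\le C_b\tau^O_t$ and $\tau^1_{t+1}\ge b/C$.

By (4), $\ln(c_{t+1}/c_t)\ge\eta\ln(p^i/\pi_t)-\psi x_{t+1}$. Integrating,

$$\tau_t\ln\frac{p^1(s)}{\pi_t(s)}\le K\tau^O_t+C\int\psi x_{t+1}\,d\mu_{t+1}\le C_b\tau^O_t.$$

This holds for every $s$, and both distributions sum to one. So $|\pi_t-p^1|\le C_b\tau^O_t$, and (12) follows. Repeating the argument for $M$ generations gives the claim about calmness.

*Step 3. There is a path on which $\inf_t\tau^1_t>0$ and $\mu_t(O)\to0$.*

Let $E^1$ denote expectation under $p^1$. By (9),

$$E^1\sum_t\big[r_t+D(p^1\|\pi_t)\big]\le C_\nu.\tag{13}$$

From a node that is not calm, a node with $r+|\pi-p^1|>\varepsilon$ is reached within $M$ periods with probability at least $e^{-KM}$. By (13), the expected number of dates that are not calm is finite.

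For distributions $\Pi,Q$ we have $\Pi\le2Q+2(\sqrt\Pi-\sqrt Q)^2$ pointwise, and $\sum(\sqrt\Pi-\sqrt Q)^2\le D(Q\|\Pi)$. Apply this to the laws of the next $m$ states under $\pi$ and $p^1$:

$$E^\pi_tr_{t+m}\le2E^1_tr_{t+m}+2\bar r\sum_{l<m}E^1_tD(p^1\|\pi_{t+l}).$$

Multiplying by $\beta^m$, summing and using (13) gives $E^1\sum_tI_t<\infty$.

Thus, $p^1$-almost surely, all but finitely many dates are calm, $\sum_tI_t<\infty$, and $\ln(p^j/p^1)(\sigma^T)=-D_jT+o(T)$. Moreover $\ln(\pi/p^1)(\sigma^T)$ is bounded, below by (9) and above by martingale convergence.

Fix such a path. By (7), consumption in group 1 is bounded away from zero along it. By (7) and (11), members of $O$ have $c_T\le C_\sigma e^{-d\eta T}$. Dominated convergence gives $\mu_T(O)\to0$.

*Step 4. Lock-in.* Let $P$ have full support and satisfy $E_P\ln(p^j/p^1)<-D_j+d$ for all $j\ne1$. These conditions define a neighborhood of $p^1$. By the strong law there is $L$ such that, with positive $P$-probability, a sequence $\omega$ satisfies

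$$\ln\frac{p^j(\omega^m)}{p^1(\omega^m)}\le L-(D_j-d)m\quad\text{for all }m\text{ and all }j\ne1.$$

Follow the path of Step 3 up to a date $t_0$, and continue with any such $\omega$. This event has positive probability. I claim that, for large $t_0$, all dates $t\ge t_0$ are calm and the left sides of (12) over these dates sum to at most one.

Suppose the claim holds for the dates $t_0\le t<T$. By (7) and (11), for $t_0\le t\le T$,

$$c_t\ge c_{t_0}/C\ \text{ in group 1},\qquad c_t\le C_Lc_{t_0}e^{-2d\eta(t-t_0)}\ \text{ in }O.$$

So $\tau^1_t\ge b$ for some $b>0$ that depends on neither $t_0$ nor $T$, and

$$\sum_{t=t_0}^T\tau^O_t\le C_L\int_O\frac\eta{1-e^{-2d\eta}}\,d\mu_{t_0}\le C_{L,d}\,\mu_{t_0}(O).$$

If $t_0$ is large, the right side is small enough for Step 2 to extend the claim to date $T$. The claim follows by induction, and it implies $\sum_t|\pi_t-p^1|<\infty$.

**The equivalence.** If some $\kappa_j<1$, then under either hypothesis part ii) applies to some $i$. Choose a pool $P\ne p^i$ in the neighborhood. With positive probability, $\pi_t\to p^i$ and $T^{-1}\ln(P/\pi)(\sigma^T)\to D(P\|p^i)>0$. So $\pi$ neither learns $P$ nor is pool-efficient. ∎

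### Economies with unit elasticity

Let $\psi=1$ for all traders. By Lemma 2a), $r=0$. Define the weights and the market's learning rate by

$$w^i_t=\frac{\tau^i_t}{\tau_t},\qquad\lambda_t=\frac1{\tau_t}\int\eta^2\,d\mu_t.$$

Write $X_t(s)=\ln(c_{t+1}(s)/c_t)$ and

$$G_i(w,s)=\ln\frac{p^i(s)}{g_w(s)}+D(g_w\|p^i).$$

**Lemma 4.** *At every node, $\pi_t(s)\ge1/C$ and $|X_t(s)|\le C\eta$. Moreover,*

$$H_t(g_{w_t})\le C\lambda_t,\qquad|\pi_t-g_{w_t}|\le C\lambda_t,\qquad X_t(s)=\eta\big[G_i(w_t,s)+O(\sqrt{\lambda_t})\big]+O(\eta^2).$$

*Proof.* Lemma 3a) gives $(1-\beta)y_t=\eta H^i_t+O(\eta^2)$. So (4) becomes

$$X_t(s)=\eta\Big[\ln\frac{p^i(s)}{\pi_t(s)}+\frac{H^i_t-\beta H^i_{t+1}(s)}{1-\beta}\Big]+O(\eta^2).\tag{14}$$

Since $\int X_t(s)\,d\mu_t\le0$, we get $\tau_t\ln(1/\pi_t(s))\le C\tau_t$. The first two bounds follow.

Put $g=g_{w_t}$. In Lemma 3c) substitute $x_t=\frac\beta{1-\beta}\eta H^i_t+O(\eta^2)$ and divide by $\tau_t$:

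$$\sum_iw^i_t\big[H^i_t-D(g\|p^i)\big]\le C\lambda_t.$$

By (1), the left side is $H_t(g)$. Since $\pi_t\ge1/C$, also $H_{t+1}(g)\le C\lambda_t$ at each successor node.

Market clearing gives $\int(e^{X_t(s)}-1)\,d\mu_t=0$, so $\int X_t(s)\,d\mu_t=O(\lambda_t\tau_t)$. Integrate (14) and use (1). The terms in $A(w_t)$ cancel, leaving $\ln(g(s)/\pi_t(s))=O(\lambda_t)$.

Finally, $D(\cdot\|p^i)$ is Lipschitz on distributions bounded away from zero. By Pinsker's and Jensen's inequalities, both $H^i_t$ and $H^i_{t+1}(s)$ equal $D(g\|p^i)+O(\sqrt{\lambda_t})$. Substitute in (14). ∎

**Lemma 5.** *Let $J_t=E^\pi_t[e^{X_t}-1-X_t]\ge0$. Then*

$$\ln c_T=\eta R^i_T-\sum_{t<T}\langle J\rangle_t+O(1).\tag{15}$$

*For every $\delta>0$, $H^i_t\ge\delta$ implies $\langle J\rangle_t\ge\eta^2/C_\delta$.*

*Proof.* Put $f=(1-\eta)y$, so that (4) reads $X_t=\eta\ln(p^i/\pi_t)+f_t-\beta f_{t+1}$. Since $E^\pi_te^{X_t}=1$, we have $J_t=-E^\pi_tX_t$. Taking discounted averages,

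$$\langle J\rangle_t=\eta H^i_t-(1-\beta)f_t=\eta H^i_t-\theta_t.$$

With (7), this gives (15).

From the current node, follow for $M$ periods a continuation that always picks a state with $p^i(s)\ge\pi(s)$. Along it,

$$f_t\le\sum_{m<M}\beta^mX_{t+m}+C\beta^M\eta.$$

By Lemma 4, $\max_sX(s)^2\le CJ$ at every node and $\pi\ge1/C$. So $X_{t+m}^2\le C_M\langle J\rangle_t$ for $m<M$. Therefore

$$\eta\delta\le\langle J\rangle_t+C_M\sqrt{\langle J\rangle_t}+C\beta^M\eta.$$

Choose $M$ with $C\beta^M\le\delta/2$. ∎

### Proof of Theorem 3

If $P\in\mathcal P$, taking expectations in (9) gives $\sum_tD(P\|\pi_t)<\infty$ almost surely, so $\pi_t\to P$. From now on let $g^*\notin\mathcal P$. Constants may also depend on $\nu$ and $P$, and asymptotic statements hold almost surely. Put $\ell_t=\sqrt{\ln t/t}$.

*Step 1. The learning rate.* Apply (10) to the members of group $i$ with $\eta\in[\ell_T,2\ell_T]$. By **A4**, $R^i_T\le C\sqrt{T\ln T}$ for large $T$.

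By (15), traders with $\eta\le(T\ln T)^{-1/2}$ then have $c_T\le C$. Their mass tends to zero, so eventually

$$\tau_T\ge\tfrac12(T\ln T)^{-1/2}.\tag{16}$$

By pool-efficiency and the strong law, for every $i$,

$$\liminf_T\frac1T\ln\frac{\pi(\sigma^T)}{p^i(\sigma^T)}\ge D(P\|p^i)-D(P\|g^*)>0.$$

So $|\pi_t-p^i|$, and hence $H^i_t$, exceeds a fixed positive number on a fixed positive fraction of the dates $t<T$. Lemma 5 gives, for large $T$ and all traders,

$$\ln c_T\le C\eta\sqrt{T\ln T}-\eta^2T/C+C.$$

There is therefore a constant $L$ such that eventually $c_T\le T^{-2}$ whenever $\eta\ge L\ell_T$. With (16), this gives

$$\lambda_T\le2L\ell_T,\qquad\frac1{\tau_T}\int\eta^3\,d\mu_T\le2L^2\ell_T^2.\tag{17}$$

*Step 2. Convergence.* Let $F(w)=\sum_sP(s)\ln g_w(s)$, a smooth concave function with maximum $F^*$ on the simplex. Its derivative at $w$ toward the $i$-th vertex is $\bar G_i(w)=\sum_sP(s)G_i(w,s)$.

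Put $\lambda^i_t=\tau_t^{-1}\int_{\text{group }i}\eta^2\,d\mu_t$. By the Cauchy–Schwarz inequality, $\lambda^i_t\ge(w^i_t)^2\tau_t$. Lemma 4 and (17) give

$$\frac{\tau^i_{t+1}-\tau^i_t}{\tau_t}=\lambda^i_t\,G_i(w_t,\sigma_{t+1})+O(\ell_t^{3/2}).$$

A Taylor expansion then shows that, eventually,

$$F(w_{t+1})-F(w_t)\ge\tau_t\,\Gamma(w_t)+\xi_{t+1}-C\ell_t^{3/2},\tag{18}$$

where $\Gamma(w)=\sum_iw_i^2\bar G_i(w)^2$ and

$$\xi_{t+1}=\mathbf 1\{\lambda_t\le2L\ell_t\}\sum_i\lambda^i_t\,\bar G_i(w_t)\big[G_i(w_t,\sigma_{t+1})-\bar G_i(w_t)\big].$$

The $\xi_{t+1}$ are martingale differences bounded by $C\ell_t$. Fix $\delta>0$. For large $t_1$, Hoeffding's lemma shows that

$$\exp\Big(-t_1^{3/10}\sum_{t=t_1}^{T-1}\big(\xi_{t+1}+t^{-3/5}\big)\Big),\qquad T\ge t_1,$$

is a supermartingale. By the maximal inequality, the sum in the exponent ever falls below $-\delta/2$ with probability at most $\exp(-\delta t_1^{3/10}/2)$. By the Borel–Cantelli lemma, for all large $t_1$ and all $t_2>t_1$,

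$$\sum_{t=t_1}^{t_2-1}\big(\xi_{t+1}+t^{-3/5}\big)\ge-\delta/2.\tag{19}$$

If $\Gamma(w)=0$, then by concavity $w$ maximizes $F$ on the face of the simplex spanned by its support. So $F$ takes finitely many values on the zero set of $\Gamma$. For all small $\delta$, the function $\Gamma$ is therefore bounded away from zero on the band

$$\{w:\ F^*-3\delta\le F(w)\le F^*-\delta\}.$$

In this band, (16) implies that $\tau_t\Gamma(w_t)$ eventually exceeds $C\ell_t^{3/2}+t^{-3/5}$. By (18) and (19), $F(w_t)$ falls by at most $\delta/2$ during any sufficiently late stay in the band. Its increments tend to zero, so it crosses the band downward only finitely often.

By Lemma 4, $\ln\pi_t(\sigma_{t+1})-F(w_t)$ is a bounded martingale difference plus $O(\lambda_t)$. Pool-efficiency thus gives $T^{-1}\sum_{t<T}F(w_t)\to F^*$. So $F(w_t)>F^*-\delta$ infinitely often, and hence $F(w_t)\ge F^*-3\delta$ eventually.

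Letting $\delta\to0$ along a sequence gives $F(w_t)\to F^*$. Therefore $g_{w_t}\to g^*$, and $\pi_t\to g^*$ by Lemma 4. This proves i).

*Step 3. Future prices.* Now let $P=g^*$, and fix $M$. At each descendant of $\sigma^t$ of depth at most $M$, consumption equals $c_t(1+O_M(\eta))$. By (17), for large $t$ the weights at these nodes are $w_t+O_M(\ell_t)$ and the learning rate is at most $3L\ell_t$. Applying Lemma 4 at these nodes has two consequences.

First, at each of them $X=\eta\big[\ln(p^i/P)+D(P\|p^i)+o(1)\big]+O(\eta^2)$ and $\pi=P+o(1)$. Since $J\le C\eta^2$ at all nodes and $M$ is arbitrary,

$$\langle J\rangle_t=\eta^2\big(v_i/2+o(1)+O(\eta)\big),\tag{20}$$

where $o(1)$ vanishes as $t\to\infty$, uniformly in $\eta$.

Second, relative entropy is comparable to squared distance on distributions bounded away from zero. Splitting $H_t(g_{w_t})$ at depth $M$ therefore gives $H_t(g_{w_t})\le C_M\ell_t^2+C\beta^M\ell_t$. So $H_t(g_{w_t})=o(\ell_t)$. Expanding $D(\cdot\|P)$ around $g_{w_t}$,

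$$H_t(P)=D(g_{w_t}\|P)+O\Big(|g_{w_t}-P|\sqrt{H_t(g_{w_t})}+H_t(g_{w_t})\Big).$$

We have $|\pi_t-g_{w_t}|=O(\ell_t)$, and the two directions of relative entropy agree to second order near $P$. Hence

$$H_t(P)=(1+o(1))\,D(P\|\pi_t)+o(\ell_t).\tag{21}$$

*Step 4. The rate.* Put $\rho^i_T=R^i_T/\sqrt{T\ln T}$ and $b_i=\sqrt{a_i/v_i}$. By (15) and (20), a member of group $i$ with $\eta=b\ell_T$ has

$$c_T=T^{\,b\rho^i_T-b^2v_i/2+o(1)},\tag{22}$$

uniformly for bounded $b$. By **A4**, the members with $b$ in any fixed bounded interval of positive length have mass $T^{-a_i/2+o(1)}$. Their total consumption is at most one. Taking short intervals around $b_i$ gives

$$\limsup_T\rho^i_T\le\sqrt{a_iv_i}.\tag{23}$$

Suppose that $\rho^i_T\le\sqrt{a_iv_i}-\delta$ along a subsequence, with $\delta>0$. By (22), $\tau^i_T\le L\ell_TT^{-\delta'}+T^{-2}$ along it, for some $\delta'>0$. By (16), $w^i_T\to0$ along it.

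Now let $u$ be any limit point of $w_T$, so that $g_u=P$. Along the corresponding subsequence, the last two paragraphs give $\rho^i_T\to\sqrt{a_iv_i}$ for every $i$ with $u_i>0$.

By (5), the quantity

$$\Sigma_T:=\ln\frac{P(\sigma^T)}{\pi(\sigma^T)}+\sum_{t<T}H_t(P)$$

equals $\sum_iw_iR^i_T$ for *every* $w$ with $g_w=P$. Taking $w=u$ shows that $\Sigma_T/\sqrt{T\ln T}\to\sum_iu_i\sqrt{a_iv_i}\ge\Lambda$ along the subsequence. Taking $w$ optimal and using (23) shows that the upper limit is at most $\Lambda$. By compactness of the simplex,

$$\Sigma_T\sim\Lambda\sqrt{T\ln T},$$

and every limit point of $w_T$ solves the program.

Let $S_T=\sum_{t<T}D(P\|\pi_t)$. The martingale $\ln(P/\pi)(\sigma^T)-S_T$ has predictable variation at most $CS_T$, so it is $o(S_T)+O(1)$ by the martingale strong law. With (21),

$$\Sigma_T=(2+o(1))S_T+o\big(\sqrt{T\ln T}\big).$$

Each $v_i$ is positive because $P\notin\mathcal P$, so $\Lambda>0$. This proves ii).

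*Step 5. Consumption shares.* We have

$$b\sqrt{a_iv_i}-\frac{b^2v_i}2-\frac{a_i}2=-\frac{v_i}2(b-b_i)^2.$$

By (22), (23) and Step 1, the total consumption of the members of group $i$ with $|b-b_i|>\delta$ tends to zero, for every $\delta>0$. Hence

$$\tau^i_T=\ell_T\big(b_i\,\mu_T(\text{group }i)+o(1)\big).$$

If the program has the unique solution $u$, then $w_T\to u$. The shares therefore converge to a vector proportional to $(u_i/b_i)_i$, which proves iii). ∎
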